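# Cluster-based Sliced Inverse Regression for every design and most directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced Inverse Regression (SIR) relies on a linearity condition on the $p$-dimensional predictor. Existing justifications of its cluster-based version assume this condition in each cluster. Results showing that it nearly holds for most directions restrict the design. We show that clustering makes both restrictions unnecessary when the directions are drawn from a centred normal law with known covariance. We construct a polynomial-time estimator which does not know the link and is consistent as soon as $n/p\to\infty$, uniformly over designs. Its target is the regression function of a bounded transform of the response, assumed continuous at the origin. Two settings are covered.

- There is one index, of bounded average variance, the covariance of the direction is arbitrary, and the link satisfies a completeness condition that allows non-monotone links.
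- There are several indices and the directions are isotropic after standardization of the design. The link is such that SIR is exhaustive for centred spherical normal predictors, and such that the law of the response identifies the mean of a spherical normal index.

In the second setting, if the design has no tight clusters and has uniformly integrable normalized leverages, the e.d.r. space is recovered to any accuracy inside a space whose dimension does not depend on $n$ or $p$. The requirement $n/p\to\infty$ cannot be weakened. No rate of convergence is given.

*AMS subject classifications:* primary 62G05; secondary 62H30.

*Keywords:* Sliced Inverse Regression (SIR); Effective dimension reduction (e.d.r.) space; Clustering; Linearity condition; Arbitrary design.

## 1. Introduction

Dimension reduction for the regression of a real response $y$ on a predictor $\mathbf x\in\mathbb R^p$ usually starts from the semiparametric model

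$$y=f(B'\mathbf x,\varepsilon),\tag{1}$$

where the link $f$ is unknown, $\varepsilon$ is a random error and $B$ is a $p\times K$ matrix. The columns of $B$ span the effective dimension reduction (e.d.r.) space $E$. Sliced Inverse Regression (Li, 1991) estimates $E$ by regressing the indicators of slices of $y$ on $\mathbf x$. It involves neither smoothing nor nonconvex optimization, but its validity rests on the linearity condition:

$$\mathbb E(\mathbf x\mid B'\mathbf x)\ \text{ is linear in } B'\mathbf x.\tag{2}$$

A first family of remedies modifies the design. Brillinger (1983) resamples it, and Cook and Nachtsheim (1994) reweight it. Li, Cook, and Nachtsheim (2004) and Kuentz and Saracco (2010) cluster it, estimate directions in each cluster and pool them; see also Luo and Guo (2023) for mixtures. The theory of Kuentz and Saracco assumes (2) in every cluster, which their clustering does not guarantee. Methods based on smoothing avoid (2), but their classical theory concerns fixed $p$ and smooth densities (Xia, Tong, Li, & Zhu, 2002; Ma & Zhu, 2012).

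A second remedy is the Bayesian argument of Hall and Li (1993): for large $p$, condition (2) nearly holds for most $B$. The sharpened versions of Leeb (2013) and Steinberger and Leeb (2018) require a density, concentration of the norm and moment bounds. Some restriction is needed for this conclusion. Section 4 gives a balanced two-factor design on which SIR is inconsistent for most directions.

Learning theory meets the same obstacle. Monotone Lipschitz single index models can be fitted efficiently under any bounded design (Kalai & Sastry, 2009). For more general links, efficient methods are known under normal, spherical or log-concave designs (Damian, Pillaud-Vivien, Lee, & Bruna, 2024; Latourelle-Vigeant & Misiakiewicz, 2026; Diakonikolas, Kane, & Ma, 2026). The closest result to ours is that of Daniely, Srebro, and Vardi (2023), who allow any design on a sphere and take normal weights. They treat deep networks, which we do not. Their method is polynomial approximation, and it uses $p^{\mathrm{poly}(1/\epsilon)}$ observations and operations for accuracy $\epsilon$.

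In this paper the columns of $B$ are drawn from $\mathcal N(0,\Omega)$ with $\Omega$ known, and no attempt is made to restore (2). Our main result, Theorem 3, is that a cluster-based version of SIR is consistent whenever $n/p\to\infty$, uniformly over designs, at a cost polynomial in $n$ with an absolute exponent. The target is $\mathbb E(\phi(y)\mid \mathbf x)$ for a bounded $\phi$, assumed continuous at the origin. The theorem applies in two settings.

1. $K=1$, $\Omega$ is arbitrary, and the design is only required to give the index a bounded average variance. The link satisfies (A2) below. With additive normal noise, it is enough that the link be continuous and take the values of some interval only once.
2. $K$ is arbitrary, the design matrix $X$ is any matrix of full column rank, and $\Omega=(n/p)(X'X)^{-1}$. Then $E$ is uniformly distributed in the standardized scale, as in Hall and Li (1993). The link satisfies (A3) and (A4), which exclude links that are symmetric about a point.

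The design may therefore be discrete, sparse, heavy-tailed, or concentrated on a curved set. Some condition on the link is to be expected: even for normal designs, there are links for which efficient statistical query methods need far more than $p$ observations (Damian et al., 2024).

Both proofs view the bias of SIR as a random function of $B$. Its covariance is a power series in the inner products of the design points. In the first setting, clustering by spectral scale damps the high-order terms of this series, and a transformation of the response removes the others. In the second, a linear filter removes the bias. What the filter erases from the signal is a local average, and we recover it from small overlapping clusters.

Several ingredients are classical. Hermite kernels are used as in Daniely et al. (2023). The local clusters come from the divisive algorithm of Boley (1998), analysed by an energy argument in the manner of Frieze and Kannan (1999). Their approximate normality is the phenomenon of Diaconis and Freedman (1984). Reading a hidden variable from the responses in which it takes part is familiar from planted constraint problems (Bogdanov & Qiao, 2012).

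Section 2 deals with the single index model. Section 3 treats multiple indices, the recovery of $E$ and the data-driven choice of the tuning parameters. Examples are given in Section 4 and concluding remarks in Section 5. The two longer proofs are in the Appendix.

## 2. Approach for single index model

We begin with notation and a preliminary clustering, both valid for any $K$. The design points $\mathbf x_1,\dots,\mathbf x_n$ are fixed, and $\Omega$ is positive definite. We put $z_i=\Omega^{1/2}\mathbf x_i$ and rename $\Omega^{-1/2}B$ as $B$. Thus $B$ has independent $\mathcal N(0,1)$ entries and the index is $t_i=B'z_i$. Expectations are over $B$ and the errors.

We write $y(t)=f(t,\varepsilon)$, and $G$ for a standard normal vector of $\mathbb R^K$ independent of everything else. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|$, and $\|g\|_2^2=\mathbb E|g(G)|^2$. All tuning parameters are rational.

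**Preliminary clustering.** Fix $0<s<1<R$ and $0<\gamma<1$. The points with $|z_i|<s$ form the *central cluster*. Then scan $i=1,\dots,n$ in order. If $z_i$ is unassigned and its closed ball of radius $2s$ contains at least $\gamma n/p$ unassigned points, these points form a *tight cluster* with centre $z_i$. There are at most $p/\gamma$ tight clusters. The index is almost constant on each of these clusters.

Let $I$ be the set of unassigned points with $|z_i|\le R$. By construction,

$$\#\{j\in I:|z_j-z_i|\le 2s\}<\gamma n/p\qquad\text{for all } i\in I.\tag{3}$$

Let $Z_I$ be the matrix with rows $z_i'$, $i\in I$, and let $T=Z_IB$. Cutting $[s,R]$ into $J$ equal intervals divides $I$, according to $|z_i|$, into *shells* $I_1,\dots,I_J$.

Put $u_i=z_i/|z_i|$ and $\rho_{ij}=u_i'u_j$. The matrices $\rho^{\circ d}=(\rho_{ij}^d)$ are positive semidefinite. If $g_d$ is the component of degree $d$ in the Hermite expansion of $g$, Mehler's formula gives

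$$\mathbb E\,[g(B'u_i)'g(B'u_j)]=\sum_{d\ge0}\|g_d\|_2^2\,\rho_{ij}^d.\tag{4}$$

### 2.1. Population version

Let $K=1$ and fix $0<\theta<1$. In shell $a$, let $\Sigma_a=n^{-1}\sum_{i\in I_a}u_iu_i'$ and $\pi_a=|I_a|/n$. Let $P_l$ be the projector on the eigenvectors of $\Sigma_a$ with eigenvalue larger than $2^{-l}$, and let $k_l$ be its rank. Note that $P_0=0$. Let $l^*$ be the least integer with $2^{l^*}\ge p/\sqrt\gamma$.

For $1\le l\le l^*$, the cluster $I_{a,l}$ consists of the $i\in I_a$ for which $l$ is the least integer with $|P_lu_i|^2>\theta$. Let $\Pi_{a,l}$ be the hat matrix of the regression on $P_lz_i$ within this cluster. Let $\Pi$ be the block diagonal projector with these blocks, set to zero on the points of $I$ that belong to no cluster.

The next lemma says that $\Pi$ nearly preserves the index and damps its high-degree transforms.

**Lemma 1.** *Suppose that $J\ge R/s$ and $\theta\ge1-s^2/(8R^2)$. Then $\operatorname{rank}\Pi\le4p/\sqrt\gamma$ and*

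$$\frac1n\mathbb E\|T-\Pi T\|^2\le R^2(1-\theta)+\frac{R^2J\sqrt\gamma}{1-\theta}.\tag{5}$$

*If $\|g\|_2<\infty$, the vector $g^{(a)}$ with entries $g(B'u_i)\mathbb I_{[i\in I_a]}$ satisfies*

$$\frac1n\mathbb E\|\Pi g^{(a)}\|^2\le\pi_a\sum_{d\ge0}\|g_d\|_2^2\,\big(\theta^d+2d\theta^{d-1}+6\gamma^{1/4}\big).\tag{6}$$

**Proof.** An eigenvalue $\lambda$ of $\Sigma_a$ contributes at most $2\lambda$ to $\sum_l2^{-l}k_l$. Hence

$$\sum_{l\ge1}2^{-l}k_l\le2\pi_a,\qquad\sum_{l\le l^*}k_l\le 2^{l^*+1}\pi_a\le\frac{4\pi_ap}{\sqrt\gamma}.\tag{7}$$

This bounds the rank.

On $I_{a,l}$, the vector $(B'P_lz_i)_i$ lies in the range of $\Pi_{a,l}$, and $|z_i-P_lz_i|^2\le R^2(1-\theta)$. A point of $I_a$ in no cluster has $|u_i-P_{l^*}u_i|^2\ge1-\theta$. The sum of these squares over $I_a$ is at most $np2^{-l^*}\le n\sqrt\gamma$, so there are at most $n\sqrt\gamma/(1-\theta)$ such points. This proves (5).

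We next count strongly correlated pairs. Two points $j,j'\in I_a$ with $\rho_{ij},\rho_{ij'}>\theta$ satisfy $|u_j-u_{j'}|\le s/R$. Shells have width at most $s$, so $|z_j-z_{j'}|\le2s$. The same holds if $\rho_{ij},\rho_{ij'}<-\theta$. By (3), each $i\in I_a$ has at most $2\gamma n/p$ partners $j\in I_a$ with $|\rho_{ij}|>\theta$.

In $I_{a,l}$, of size $n_l$, write $u_i=w_i+v_i$ with $w_i=P_{l-1}u_i$. Then $|w_i|^2\le\theta$, $\rho_{ij}=w_i'w_j+v_i'v_j$, and

$$|\rho_{ij}^d-(w_i'w_j)^d|\le d\theta^{d-1}|v_i'v_j|+2\,\mathbb I_{[|\rho_{ij}|>\theta]}.$$

The matrix $((w_i'w_j)^d)$ is positive semidefinite with trace at most $\theta^dn_l$. The eigenvalues of $\sum_jv_jv_j'$ are at most $n2^{1-l}$, so $\sum_{i,j}(v_i'v_j)^2\le n_ln2^{1-l}$. Since $\|\Pi_{a,l}\|\le\sqrt{k_l}$,

$$\operatorname{tr}(\Pi_{a,l}\,\rho^{\circ d})\le\theta^dn_l+\sqrt{k_l}\Big(d\theta^{d-1}\sqrt{n_ln2^{1-l}}+2\sqrt{2\gamma n_ln/p}\Big).$$

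Sum over $l$, using the Cauchy–Schwarz inequality and (7). The result is at most $n\pi_a(\theta^d+2d\theta^{d-1}+6\gamma^{1/4})$, and (6) follows from (4). □

### 2.2. Sample version

A finite set $\mathcal Q$ of rational cut points divides the line into slices, closed on the right. Let $M$ be the matrix, with rows indexed by $I$, whose columns are the products of a shell indicator and a slice indicator of $y_i$. We regress these columns within each cluster, as SIR does, and pool the fits by least squares:

$$\widehat B=Z_I^+\,\Pi M,\tag{8}$$

where $Z_I^+$ is the Moore–Penrose inverse. The number $D$ of columns of $\widehat B$ depends only on the tuning $(s,R,\gamma,J,\theta,\mathcal Q)$.

We shall use the following approximation several times. Let $F:\mathbb R^K\to[0,1]$ be Borel, $\eta>0$ and $0<r_0<r_1$. Then there is a smooth Lipschitz $F^0:\mathbb R^K\to[0,1]$ such that

$$\mathbb E\,(F-F^0)^2(rG)\le\eta^2\qquad\text{for all } r\in[r_0,r_1].\tag{9}$$

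Indeed $\mathbb EF(\cdot+\delta G)\to F$ almost everywhere as $\delta\to0$, and the densities of the $rG$ are bounded by a constant multiple of that of $r_1G$. If $F$ is continuous at $0$, we may take $r_0=0$. In that case $F$ and its smoothed versions are all close to $F(0)$ near $0$, which handles small $r$.

The next lemma holds for any $K$. A *step function* is a function that is constant on the slices of some finite rational $\mathcal Q$.

**Lemma 2.** *Let $\eta>0$. Suppose that a step function $\psi_r:\mathbb R\to\mathbb R^K$ is given for each $r\in[s,R]$, and put $g^{r}(G)=\mathbb E[\psi_r(y(rG))\mid G]-rG$. There are $J\ge R/s$, radii $r_1,\dots,r_J$ and a constant $b$ with the following property. For every large enough $\mathcal Q$ there is a matrix $\Gamma_1$, independent of the design, such that*

$$(M\Gamma_1-T)_i=g^{r_a}(B'u_i)+e_i+\xi_i,\qquad i\in I_a.\tag{10}$$

*Here $\mathbb E|e_i|^2\le\eta^2$, and, given $B$, the $\xi_i$ are independent, centred and bounded by $b$.*

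**Proof.** For fixed $r$, the map $r'\mapsto\mathbb E[\psi_r(y(r'G))\mid G]-r'G$ is continuous for $\|\cdot\|_2$, by (9). It therefore stays within $\eta$ of $g^r$ on a neighbourhood of $r$. Extract a finite cover of $[s,R]$ by these neighbourhoods. For large $J$, the interval of each shell $a$ lies in one of them, attached to a radius $r_a$.

If $\mathcal Q$ contains the jumps of the $\psi_{r_a}$, we can choose $\Gamma_1$ so that $(M\Gamma_1)_i=\psi_{r_a}(y_i)$ on $I_a$. Take $\xi_i=\psi_{r_a}(y_i)-\mathbb E[\psi_{r_a}(y_i)\mid B]$, and let $e_i$ be the remainder in (10). □

### 2.3. Asymptotic theory

We use the following assumptions.

**(A1)** $y_i=f(B'z_i,\varepsilon_i)$, where $f$ is Borel, $B$ is standard normal, and the $\varepsilon_i$ are independent, identically distributed and independent of $B$.

**(A2)** $K=1$. If $r>0$, $h$ is real analytic with $\|h\|_2<\infty$, and $\mathbb E[h(G)\mid y(rG)]=0$, then $h=0$.

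*Comment on* (A2). Let $y=f_0(t)+\varepsilon$, where $f_0$ is continuous and the characteristic function of $\varepsilon$ does not vanish. Suppose that $f_0^{-1}(f_0(t))=\{t\}$ for all $t$ in some open interval. Then (A2) holds. Indeed, $\mathbb E[h(G)\mid y(rG)]=0$ gives $\mathbb E[h(G)\mid f_0(rG)]=0$ by Fourier transformation. Hence $h$ vanishes on an interval, and so everywhere. Outside the given interval, $f_0$ may oscillate arbitrarily. Polynomials of odd degree and the ReLU and GELU functions are examples.

**Theorem 1.** *Assume* (A1) *and* (A2)*. For all $s$, $R$ and $\epsilon>0$, there exist a tuning with these values of $s$ and $R$, a vector $\Gamma\in\mathbb R^D$ and a number $N_0$ such that the estimator* (8) *satisfies*

$$\frac1n\,\mathbb E\|Z_I(\widehat B\Gamma-B)\|^2\le\epsilon\tag{11}$$

*for every $p$, every $n\ge N_0p$ and every $z_1,\dots,z_n\in\mathbb R^p$.*

**Proof.** Fix $\eta>0$. Choose $\theta$ as in Lemma 1 with $R^2(1-\theta)\le\eta^2$, and choose $\theta_1\in(\theta,1)$. Let $\mathcal H$ be the Hilbert space of Hermite series with squared norm $\sum_d\theta_1^d\|g_d\|_2^2$.

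For fixed $r$, the functions $\mathbb E[\psi(y(rG))\mid G]$, with $\psi$ a step function, are dense in $\mathcal H$. To see this, let $c\in\mathcal H$ be orthogonal to all of them, and put $h=\sum_d\theta_1^dc_d$. This is the image of the square integrable function $\sum_d\theta_1^{d/2}c_d$ under the Mehler operator with parameter $\sqrt{\theta_1}<1$, so it is real analytic. Orthogonality means that $\mathbb E[h(G)\psi(y(rG))]=0$ for all step functions $\psi$. By (A2), $h=0$, so $c=0$.

Now $\theta^d+2d\theta^{d-1}=O(\theta_1^d)$. Approximating the function $rG$ in $\mathcal H$, we can therefore choose $\psi_r$ such that

$$\sum_d\|g^r_d\|_2^2\,(\theta^d+2d\theta^{d-1})\le\eta^2.$$

Apply Lemma 2 and take $\Gamma=\Gamma_1$. The vector $Z_I(\widehat B\Gamma-B)$ is the projection of $\Pi(M\Gamma-T)-(T-\Pi T)$ on the column space of $Z_I$. By (10) and Lemma 1, the left side of (11) is at most

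$$4\Big(3\eta^2+6\gamma^{1/4}\max_a\|g^{r_a}\|_2^2+\frac{R^2J\sqrt\gamma}{1-\theta}+\frac{4b^2p}{n\sqrt\gamma}\Big).$$

Choose $\eta$ small, then $\gamma$ small, then $N_0$ large. □

## 3. Extension to multiple indices model

When $K>1$, a scalar response rarely satisfies a condition such as (A2), because the link is constant along curves. A transformation of the response will no longer be enough, and we add a second level of clustering. In this section we remove from $I$ the points with

$$\sum_{j=1}^n(z_i'z_j)^2>R^2n/p.\tag{12}$$

Property (3) is preserved. If $\Omega=(n/p)(X'X)^{-1}$, the left side of (12) equals $(n/p)|z_i|^2$, and no further point is removed.

### 3.1. Population version

Let $c_0=s^4/R^2$. For $i,j$ in the same shell, put

$$A_{ij}=\frac{c_0p}{n}\,\frac{\rho_{ij}^2}{2-\rho_{ij}}=\frac{c_0p}{n}\sum_{d\ge2}2^{1-d}\rho_{ij}^d,$$

and put $A_{ij}=0$ otherwise. The matrix $A$ is positive semidefinite. Because the points satisfying (12) have been removed,

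$$0\le A_{ij}\le p/n,\qquad\sum_jA_{ij}\le1.\tag{13}$$

For $\alpha>0$, define the filter $S=(\mathrm{Id}+\alpha A)^{-1}$. It is a contraction, and

$$T=ST+\alpha S(AT).\tag{14}$$

The first term of (14) will be estimated by SIR, because $S$ removes its bias. The second involves only the local averages $AT$. Let $\Pi_I$ be the projector on the column space of $Z_I$.

**Lemma 3.** *Let $g^1,\dots,g^J$ be square integrable functions with no Hermite component of degree $0$ or $1$. Let $\mathbf g$ have rows $g^a(B'u_i)'$, $i\in I_a$. Then*

$$\frac1n\mathbb E\|\Pi_IS\mathbf g\|^2\le\sum_{a=1}^J\sum_{d\ge2}\|g^a_d\|_2^2\,\min\Big(1,\frac{2^d}{c_0\alpha}\Big).$$

*The right side does not depend on the design and tends to $0$ as $\alpha\to\infty$.*

**Proof.** Let $\Pi_a$ be the hat matrix of shell $a$, and let $A_a$, $S_a$ be the corresponding blocks of $A$, $S$. The range of $\Pi_I$ is contained in that of $\bigoplus_a\Pi_a$. By (4), it is enough to bound $\operatorname{tr}(\Pi_aS_a\rho^{\circ d}S_a)$.

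This trace is at most $n$. Moreover, in the order of positive semidefinite matrices, $\rho^{\circ d}\preceq2^{d-1}nA_a/(c_0p)$ and $S_aA_aS_a\preceq\mathrm{Id}/(4\alpha)$. Since $\Pi_a$ has rank at most $p$, the trace is also at most $2^dn/(c_0\alpha)$. The last assertion follows by dominated convergence. □

### 3.2. Sample version

Fix an integer $L$, a mesh $h\le s/2$ and cut points $\mathcal Q$. For each $i\in I$, give the points $j\in I$ the weights $\nu_j=A_{ij}$, and ignore points of zero weight. For a set $C$, let $\nu(C)$ be its weight, $\mu_C$ the weighted mean of its $z_j$, and $\lambda_C$ the largest eigenvalue of their weighted covariance matrix. We cluster the weighted points as follows.

1. Starting from one cell, split every cell in two by the sign of its first centred principal component, and repeat. Among the partitions of depth $0,\dots,L-1$, keep one that minimizes $\sum_C\nu(C)\lambda_C^2$.
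2. Divide each cell $C$ into subcells $C'$ according to the value $\sigma$ of $|z_j-\mu_C|$ rounded down to a multiple of $h$.
3. In each subcell and for each $q\in\mathcal Q$, compute the weighted frequency of $\{y_j\le q\}$ and round it down to a multiple of $h$. Call the result $w_q$. The *type* of the subcell is $(\sigma,w)$, where $w=(w_q)_{q\in\mathcal Q}$.

The number of possible types depends only on $R$, $h$ and $\mathcal Q$. Let $N$ be the matrix with one column per type, whose entry in row $i$ is the total weight of the subcells of that type. The estimator is

$$\widehat B=Z_I^+\,S\,[M,\;N].\tag{15}$$

Its number $D$ of columns depends only on the tuning $(s,R,\gamma,J,\mathcal Q,\alpha,h,L)$. Like (8), it is computed without knowledge of the link.

### 3.3. Asymptotic theory

Assumption (A2) is replaced by the following two.

**(A3)** For every $\sigma>0$, the matrix $\mathbb V(\mathbb E[G\mid y(\sigma G)])$ is nonsingular.

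**(A4)** For every $\sigma>0$, the law of $y(t+\sigma G)$ determines $t\in\mathbb R^K$.

*Comment on* (A3) *and* (A4). The first says that SIR is exhaustive for centred spherical normal predictors. The second is a global counterpart, needed because local clusters are not centred. Both concern the link alone, and neither requires it to be injective or continuous.

**Lemma 4.** *Assume* (A1) *and* (A4)*. Given $s$, $R$, $J$, $\eta>0$ and a finite set of cut points, there exist a larger finite set $\mathcal Q$, parameters $h,L,\gamma$, a matrix $\Gamma_2$ and a number $N_0$ such that*

$$\mathbb E\,|(N\Gamma_2-AT)_i|^2\le\eta^2$$

*for every design with $n\ge N_0p$ and every $i\in I$.*

The proof is in the Appendix.

**Theorem 2.** *Assume* (A1)*,* (A3) *and* (A4)*. For all $s$, $R$ and $\epsilon>0$, there exist a tuning with these values of $s$ and $R$, a $D\times K$ matrix $\Gamma$ and a number $N_0$ such that the estimator* (15) *satisfies* (11) *for every $p$, every $n\ge N_0p$ and every $z_1,\dots,z_n\in\mathbb R^p$.*

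**Proof.** By (A3), the vectors $\mathbb E[G\,\mathbb I_{[y(rG)\le q]}]$, with $q$ rational, span $\mathbb R^K$. So there is a step function $\psi_r$ with

$$\mathbb E\,\psi_r(y(rG))=0,\qquad\mathbb E[\psi_r(y(rG))\,G']=r\,\mathrm{Id}.$$

The function $g^r$ of Lemma 2 then has no component of degree $0$ or $1$.

Fix $\eta>0$ and apply Lemma 2. Choose $\alpha$ so that the bound of Lemma 3, with $g^a=g^{r_a}$, is at most $\eta^2$. Then apply Lemma 4 with $\eta/\alpha$ in place of $\eta$. Define $\Gamma$ by stacking $\Gamma_1$ and $\alpha\Gamma_2$. By (14),

$$Z_I(\widehat B\Gamma-B)=\Pi_IS(M\Gamma_1-T)+\alpha\,\Pi_IS(N\Gamma_2-AT).$$

Split the first term according to (10). Since $\Pi_IS$ is a contraction of rank at most $p$, the left side of (11) is at most $4(3\eta^2+b^2p/n)$. Choose $\eta$ small and increase $N_0$. □

We now turn to the e.d.r. space. As in Kuentz and Saracco (2010), the quality of an estimate $\widehat E$ is measured by $\operatorname{eff}(E,\widehat E)=\operatorname{tr}(P_EP_{\widehat E})/K$, here in the standardized scale. This equals $1$ exactly when $E\subset\widehat E$.

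**Corollary 1.** *Assume* (A1)*,* (A3) *and* (A4)*, with $\Omega=(n/p)(X'X)^{-1}$ and $p\ge K$. Let $\widehat E$ be spanned by the $D$ columns of $\widetilde B=(p/n)Z_I'Z_I\widehat B$. Consider a sequence of designs with $n/p\to\infty$ such that*

* *the normalized leverages $|z_i|^2$ are uniformly integrable;*
* *for some $s_0>0$, the largest number of points $z_i$ in a ball of radius $s_0$ is $o(n/p)$.*

*Then for every $\epsilon'>0$ there is a fixed tuning for which $\liminf\mathbb E\operatorname{eff}(E,\widehat E)\ge1-\epsilon'$. The same holds for the span of the $K$ columns of $\widetilde B\Gamma$, which can be computed if the link is known.*

**Proof.** Let $W=(p/n)Z_I'Z_I$ and $\ell=n^{-1}\sum_{i\notin I}|z_i|^2$. Then $0\preceq W\preceq\mathrm{Id}$ and $\operatorname{tr}(\mathrm{Id}-W)=p\ell$. Write $\widetilde B\Gamma-B=W(\widehat B\Gamma-B)-(\mathrm{Id}-W)B$. Theorem 2 gives

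$$p^{-1}\mathbb E\|\widetilde B\Gamma-B\|^2\le2\epsilon+2K\ell.$$

If $s\le s_0/2$, then eventually no tight cluster is formed, so that $\ell\le s^2+n^{-1}\sum_i|z_i|^2\mathbb I_{[|z_i|>R]}$. This is small for small $s$ and large $R$. Finally, for both spaces,

$$1-\operatorname{eff}\le\frac{\|\widetilde B\Gamma-B\|^2}{K\lambda_{\min}(B'B)},$$

and $\lambda_{\min}(B'B)/p$ is bounded away from zero in probability, uniformly in $p\ge K$. □

### 3.4. Choice of the tuning parameters

The tuning and the matrix $\Gamma$ depend on the unknown link. We choose them by a prediction criterion, as Kuentz and Saracco (2010) do for the number of clusters. We then cluster once more on the estimated indices, as in their iterative implementation.

Fix a Borel function $\phi:\mathbb R\to[0,1]$, for instance a slice indicator, and let $m(t)=\mathbb E\,\phi(y(t))$. A *rule* consists of a tuning for (8) or (15), a rational $D\times K$ matrix $\Gamma$ and an integer $Q$. It defines a partition of $\mathbb R^p$ into the following cells, each deprived of the preceding ones:

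* the ball $\{|z|<s\}$;
* the closed balls of radius $2s$ around the centres of the tight clusters, in order of creation;
* the boxes obtained by cutting each coordinate of $(\widehat B\Gamma)'z$ at the points $j/Q$, $|j|\le Q^2$.

The rule predicts by the average of $\phi(y_i)$ in each cell, and by $0$ in empty cells.

To each rule we can attach an explicit constant $c\ge1$, independent of $n>p$ and of the data, with three properties.

* The partition has at most $cp$ cells.
* As $\widehat B\Gamma$ ranges over all $p\times K$ matrices, any $2n$ given points are assigned to the boxes in at most $\exp\{cp\log(en/p)\}$ ways. This follows from Sauer's lemma for halfspaces.
* The rule is computed in $O(cn^4)$ arithmetic operations, counting $O(k^3)$ for a spectral decomposition of order $k$.

Enumerate the countably many rules. Keep the longest initial segment whose constants sum to at most $\sqrt{n/p}$. Let $\widehat m$ be the predictor in this segment with the smallest residual sum of squares, or $0$ if the segment is empty. Fitting all these rules takes $O(n^5)$ operations and uses only the data, $K$ and $\Omega$.

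**Theorem 3.** *Assume* (A1)*, let $m$ be continuous at $0$, and fix $\kappa>0$. Suppose that one of the following holds:*

(i) *assumption* (A2) *holds and $n^{-1}\sum_i|z_i|^2\le\kappa$;*

(ii) *assumptions* (A3) *and* (A4) *hold, $n^{-1}\sum_i|z_i|^2\le\kappa$, and $pn^{-2}\sum_{i\ne j}(z_i'z_j)^2\le\kappa$.*

*Then, uniformly in $p$ and in the design,*

$$\frac1n\sum_{i=1}^n\mathbb E\big(\widehat m(z_i)-m(B'z_i)\big)^2\longrightarrow0\qquad\text{as } n/p\to\infty.$$

*Suppose instead that the $z_i$ are independent draws from a law $P$, independent of $B$ and of the errors, and that the bounds in* (i) *or* (ii) *hold in expectation. Then $\mathbb E(\widehat m(z)-m(B'z))^2\to0$ at a new draw $z$, uniformly in $p$ and $P$.*

The proof is in the Appendix. If $\Omega=(n/p)(X'X)^{-1}$, the two bounds in (ii) hold with $\kappa=1$ for **every** design matrix of full column rank. For a random design with known nonsingular $\Sigma=\mathbb E\,\mathbf x\mathbf x'$ and $\Omega=(p\Sigma)^{-1}$, they hold in expectation with $\kappa=1$, whatever the law of $\mathbf x$. By Markov's inequality, the conclusions hold for all $B$ outside a set of vanishing probability, which depends on the design.

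## 4. Examples

### 4.1. Links with two indices

In these examples the errors are independent centred normal variables. Consider first the sample selection model studied by Kuentz and Saracco (2010),

$$y=(t_1+\varepsilon_1)\,\mathbb I_{[t_2+\varepsilon_2>0]}.$$

When the index is $t+\sigma G$, the probability that $y\ne0$ determines $t_2$, and the mean of $y$ then determines $t_1$. So (A4) holds. At $t=0$, the vectors $\mathbb E[Gy]$ and $\mathbb E[G\,\mathbb I_{[y\ne0]}]$ are nonzero multiples of the two coordinate vectors, which gives (A3).

Consider next $y=t_1+\exp(t_2)+\varepsilon$, whose link is constant along curves. When the index is $t+\sigma G$,

$$\mathbb Ey=t_1+e^{t_2+\sigma^2/2},\qquad\mathbb V(y)=\sigma^2+\mathbb V(\varepsilon)+e^{2t_2}(e^{2\sigma^2}-e^{\sigma^2}).$$

Hence $t\mapsto(\mathbb Ey,\mathbb Ey^2)$ is injective with nonsingular Jacobian. Injectivity gives (A4). The gradients at $0$ are $\mathbb E[Gy]/\sigma$ and $\mathbb E[Gy^2]/\sigma$, which gives (A3).

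### 4.2. A design on which SIR fails for most directions

Let the $z_i$ be the $n=2p(p-1)$ vectors $(\pm e_a\pm e_b)/\sqrt2$, $a<b$, where $(e_a)$ is the canonical basis. This design is centred and standardized. Its points have norm $1$ and mutual distances at least $1$.

Take $K=1$, $B=(\beta_1,\dots,\beta_p)'$ and $y=\mathbb I_{[t>0]}$, which satisfies (A3) and (A4). The SIR direction is proportional to $\sum_iy_iz_i$. Its $a$th coordinate is proportional to

$$\operatorname{sign}(\beta_a)\,\frac{\#\{b:|\beta_b|<|\beta_a|\}}{p}.$$

This is uniformly close to $2\Phi(\beta_a)-1$, where $\Phi$ is the standard normal distribution function. The efficiency of SIR therefore tends in probability to $\operatorname{corr}^2(G,\Phi(G))=3/\pi<1$, although the data are noise-free and $n/p\to\infty$.

Corollary 1 applies to this design and gives an efficiency arbitrarily close to $1$. Our results thus hold where the conclusion of Hall and Li is false.

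### 4.3. Necessity of the restrictions

*Most directions cannot be replaced by all directions in Corollary 1.* In the preceding example, applying any odd increasing function to the coordinates of $B$ leaves the data unchanged.

*Tight clusters cannot be allowed in Corollary 1.* Let the design repeat each $e_a$ equally often, with $y=\mathbb I_{[t>0]}$. Only the signs of the $\beta_a$ are observed. For any estimated space of bounded dimension, the expected efficiency is then at most $2/\pi+o(1)$ as $p\to\infty$. Theorem 3 needs no such restriction, because the response can be averaged inside a tight cluster.

*The condition $n/p\to\infty$ is necessary in Theorem 3.* Repeat each $e_a$ exactly $r$ times, and take $y=t+\varepsilon$ with standard normal noise. The posterior law of $t_i$ is normal with variance $1/(1+r)$. The Bayes risk for $m(t)=P(y(t)\le0)$ is a positive constant depending only on $r$.

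## 5. Concluding remarks

Cluster-based SIR was introduced in the hope that clustering would make the linearity condition true. We have shown that, for normally distributed directions and the links considered here, suitable clusters make the condition unnecessary on every design. The sample size need only be large compared with $p$, and the computation is polynomial.

The results have several limits. The constants come from compactness arguments, so we obtain no rate, and we make no claim about performance at moderate sample sizes. With an unknown link, $E$ is located within a space of bounded dimension $D$. The $K$ indices selected in Section 3.4 are proved to predict consistently, together with the tight clusters, but not to span $E$. Links that are symmetric about some point violate (A4). Finally, we do not know whether the bound on inner products in Theorem 3(ii) can be removed, which would allow an arbitrary $\Omega$ when $K>1$.

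## Appendix. Proofs of Lemma 4 and Theorem 3

### A.1. Proof of Lemma 4

Fix $i\in I$. By (13), the weights $\nu_j$ are at most $p/n$ and have total mass at most $1$. Put

$$F_q(t)=P(y(t)\le q),\qquad\bar F_q(t,\sigma)=\mathbb EF_q(t+\sigma G).$$

The function $\bar F_q$ is continuous on $\mathbb R^K\times(0,\infty)$. There are at most $2^L$ cells, and each has at most $3R/h$ subcells. Call a subcell *regular* if $\sigma\ge s/2$. In sums over subcells $C'$, the letter $C$ denotes the cell containing $C'$.

**Step 1: Geometry of the cells.**

Let $\zeta$ be the first centred principal component in a cell $C$, and let $\mathbb E_C$ denote the weighted average over $C$. Since $|\zeta|\le2R$, we have $\lambda_C=\mathbb E_C\zeta^2\le2R\,\mathbb E_C|\zeta|$. Splitting $C$ by the sign of $\zeta$ reduces the weighted within-cell sum of squares by at least

$$\nu(C)(\mathbb E_C|\zeta|)^2\ge\nu(C)\lambda_C^2/(4R^2).$$

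The initial sum of squares is at most $R^2$. The selected partition therefore has $\sum_C\nu(C)\lambda_C^2\le4R^4/L$. By Hölder's inequality,

$$\sum_C\nu(C)\sqrt{\lambda_C}\le2RL^{-1/4}.\tag{16}$$

The points of the irregular subcells of $C$ are within distance $s$ of $\mu_C$. By (3), there are fewer than $\gamma n/p$ of them. Thus all irregular subcells together have weight at most $2^L\gamma$.

**Step 2: Frequencies in a regular subcell.**

Fix $q\in\mathcal Q$ and $\eta_1>0$. By (9), there is a smooth $\Lambda$-Lipschitz function $F^0$ with $\mathbb E|F_q-F^0|(rG)\le\eta_1$ for all $r\in[s/2,3R]$. We may use the same $\Lambda$ for all $q\in\mathcal Q$. We claim that

$$\mathbb E\sum_{C'\text{ regular}}\nu(C')\,\big|w_q-\bar F_q(B'\mu_C,\sigma)\big|\le\Delta,\tag{17}$$

where

$$\Delta=2\eta_1+h(1+\Lambda\sqrt K)+2R\Lambda\big(2\sqrt K+\sqrt{3R/h}\big)L^{-1/4}+\sqrt{\frac{3R\,2^Lp}{hn}}.$$

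For $j\in C$, let $v_j$ be the component of $z_j-\mu_C$ orthogonal to $\mu_C$, and put $\delta_j=|z_j-\mu_C-v_j|$. By the definition of $\lambda_C$,

$$\sum_{j\in C}\nu_j\delta_j\le\nu(C)\sqrt{\lambda_C},\qquad\sum_{j\in C}\nu_jv_jv_j'\preceq\nu(C)\lambda_C\,\mathrm{Id}.\tag{18}$$

We pass from $w_q$ to $\bar F_q(B'\mu_C,\sigma)$ by six replacements. The cost of a replacement is its contribution to the left side of (17).

(a) Undo the rounding, and replace $\mathbb I_{[y_j\le q]}$ by $F_q(t_j)$. Given $B$, the resulting weighted sum of errors over $C'$ is centred with variance at most $\nu(C')p/n$. The cost is at most $h+\sqrt{3R\,2^Lp/(hn)}$.

(b) Replace $F_q(t_j)$ by $F^0(t_j)$. The cost is at most $\eta_1$.

(c) Replace $t_j$ by $B'\mu_C+B'v_j$. By (18), the cost is at most $\Lambda\sqrt K\sum_C\nu(C)\sqrt{\lambda_C}$.

(d) Replace $\sum_{j\in C'}\nu_jF^0(B'\mu_C+B'v_j)$ by its conditional expectation given $B'\mu_C$. Under this conditioning, the sum is a function of the part of $B$ orthogonal to $\mu_C$, which is still standard normal. Its gradient is $\sum_{j\in C'}\nu_jv_j(\nabla F^0)'$. By (18) and the Cauchy–Schwarz inequality, this has squared norm at most $\Lambda^2\nu(C')\nu(C)\lambda_C$. The Gaussian Poincaré inequality bounds the conditional variance by the same quantity. Summing square roots over subcells, the cost is at most $\Lambda\sqrt{3R/h}\,\sum_C\nu(C)\sqrt{\lambda_C}$.

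(e) The $j$th term is now the expectation over $G$ of $F^0(B'\mu_C+|v_j|G)$. Replace $|v_j|$ by $\sigma$, which differs from it by at most $\delta_j+h$. The cost is at most $\Lambda\sqrt K\,(h+\sum_C\nu(C)\sqrt{\lambda_C})$.

(f) Replace $F^0$ by $F_q$. The vector $B'\mu_C+\sigma G$ has the law of $rG$ for some $r\in[s/2,3R]$, so the cost is at most $\eta_1$.

Adding these costs and using (16) proves (17).

**Step 3: Inversion.**

Fix $\eta_2>0$, and choose $\tau$ such that $\mathbb E[R^2|G|^2\mathbb I_{[R|G|>\tau]}]\le\eta_2^2$. Consider the compact set of triples $(t,t',\sigma)$ with

$$|t|,|t'|\le\tau,\qquad|t-t'|\ge\eta_2,\qquad s/2\le\sigma\le2R.$$

By (A4), at each such triple $\bar F_q(t,\sigma)\ne\bar F_q(t',\sigma)$ for some rational $q$. By continuity and compactness, there are a finite $\mathcal Q$ containing the prescribed cut points and a number $\delta>0$ such that

$$\sum_{q\in\mathcal Q}|\bar F_q(t,\sigma)-\bar F_q(t',\sigma)|>\delta$$

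on the whole set.

For a regular type, let $\chi(\sigma,w)$ minimize $d(t)=\sum_q|w_q-\bar F_q(t,\sigma)|$ over $|t|\le\tau$. For an irregular type, put $\chi(\sigma,w)=0$. Let $\Gamma_2$ have rows $\chi(\sigma,w)'$. It does not depend on the design.

Consider a regular type and a point $t\in\mathbb R^K$. If $|t|\le\tau$ and $d(t)\le\delta/2$, then $d(\chi)\le\delta/2$ as well, and so $|\chi-t|\le\eta_2$. If $|t|\le\tau$ and $d(t)>\delta/2$, we use $|\chi-t|\le2\tau$. If $|t|>\tau$, we use $|\chi-t|\le2|t|$. In all cases,

$$|\chi(\sigma,w)-t|^2\le\eta_2^2+\frac{8\tau^2}{\delta}\,d(t)+4|t|^2\,\mathbb I_{[|t|>\tau]}.\tag{19}$$

**Step 4: Conclusion.**

By the definitions of $\mu_C$ and $N$,

$$(AT)_i=\sum_{C'}\nu(C')\,B'\mu_C,\qquad(N\Gamma_2)_i=\sum_{C'}\nu(C')\,\chi(\sigma,w).$$

Apply Jensen's inequality to the difference. Use (19) with $t=B'\mu_C$ and (17) on the regular subcells, and Step 1 on the others. Since $|\mu_C|\le R$, we obtain

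$$\mathbb E|(N\Gamma_2-AT)_i|^2\le5\eta_2^2+\frac{8\tau^2}{\delta}\,|\mathcal Q|\,\Delta+KR^2\,2^L\gamma.$$

Choose the parameters in the following order: $\eta_2$, which fixes $\tau$, $\mathcal Q$ and $\delta$; then $\eta_1$, which fixes $\Lambda$; then $h$, $L$, $\gamma$ and $N_0$. The right side can be made smaller than $\eta^2$. □

### A.2. Proof of Theorem 3

Let $\mathbf m$ be the vector with entries $m(t_i)$, and let $\widehat{\mathbf m}$ be the vector of fitted values. Put

$$\omega=\big\{\sqrt{p/n}\,\log(en/p)\big\}^{1/2},$$

which tends to $0$ as $n/p\to\infty$.

**Step 1: Existence of a good rule.**

Fix $\eta>0$. The fraction of points with $|z_i|>R$ is at most $\kappa/R^2$. In case (ii), if $n/p\ge2R^2$, a point with $|z_i|\le R$ satisfying (12) has $\sum_{j\ne i}(z_i'z_j)^2>R^2n/(2p)$. The fraction of such points is at most $2\kappa/R^2$. Choose $R$ so that $3\kappa/R^2\le\eta^2$.

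By (9) with $r_0=0$, there is a $\Lambda$-Lipschitz function $m^0$ with values in $[0,1]$ such that $\mathbb E(m-m^0)^2(rG)\le\eta^2$ for all $r\le R$. Choose $s$ with $4K\Lambda^2s^2\le\eta^2$. Apply Theorem 1 in case (i), or Theorem 2 in case (ii), with $\Lambda^2\epsilon\le\eta^2$ and $\epsilon\le1$.

The rows of $M$ and $N$ have norm at most $1$, so $\|Z_I\widehat B\|^2\le2n$. We may therefore replace $\Gamma$ by a rational matrix, at the price of doubling $\epsilon$.

Define a function that is constant on the cells of the resulting rule:

* it equals $m^0(0)$ on the central ball;
* it equals $m^0(t_j)$ on the cell with centre $z_j$;
* it equals the value of $m^0$ at a corner on each bounded box, and $0$ on the unbounded boxes.

By (11), the expected number of points of $I$ in unbounded boxes is $O(n(1+KR^2)/Q^2)$. For large $Q$, the expected mean squared distance from this function to $\mathbf m$ is thus $O(\eta^2)$, with an absolute constant. Let $\mathbf m^*$ be the vector of cell averages of $\mathbf m$ for this rule. Cell averages give the best approximation by a function constant on cells, so

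$$n^{-1}\mathbb E|\mathbf m^*-\mathbf m|^2=O(\eta^2).$$

This fixed rule belongs to the retained segment as soon as $n/p$ is large enough.

**Step 2: Effect of the selection.**

Let $\xi_i=\phi(y_i)-m(t_i)$. The residual sum of squares of $\widehat{\mathbf m}$ is at most that of $\mathbf m^*$. Expanding the squares gives

$$|\widehat{\mathbf m}-\mathbf m|^2\le|\mathbf m^*-\mathbf m|^2+2\,\xi'(\widehat{\mathbf m}-\mathbf m^*).$$

Round the entries of $\widehat{\mathbf m}$ and $\mathbf m^*$ down to multiples of $1/\lceil n/p\rceil$. This changes the last term by $O(p)$. The centres of the tight clusters do not depend on the responses. By the first two properties of the constants $c$, the rounded vectors belong to a finite subset $\mathcal V$ of $[0,1]^n$ that depends only on the design, with

$$\log|\mathcal V|=O\big(\sqrt{np}\,\log(en/p)\big)=O(n\omega^2).$$

Given $B$, the $\xi_i$ are independent, centred and bounded by $1$. Hoeffding's inequality and a union bound give $\mathbb E\max_{v\in\mathcal V}|\xi'v|=O(n\omega)$. The risk is therefore $O(\eta^2+\omega)$. Since $\eta$ is arbitrary, this proves the first assertion.

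**Step 3: Random design.**

By Markov's inequality, the design satisfies the bounds of the theorem with $\kappa/\eta$ in place of $\kappa$, except with probability $2\eta$. The first assertion then shows that the risk at the design points tends to $0$. It remains to compare this with the risk at a new point.

Condition on $B$. Fix a retained rule, with constant $c$, and a set of at most $cp$ indices to serve as centres. There are at most $\exp\{cp\log(en/p)\}$ such sets. Centres are created in increasing order of their indices, so the set determines the corresponding cells.

Given these centres, the other design points are independent with law $P$. Consider all predictors with these centres, arbitrary $\widehat B\Gamma$, and values rounded as in Step 2. Their squared errors form a class of $[0,1]$-valued functions with at most $\mathcal N=\exp\{O(cp\log(en/p))\}$ restrictions to any $2n$ points.

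For such a class, the Vapnik–Chervonenkis inequality (Vapnik, 1998) bounds the probability of a deviation larger than $u$ between empirical and population means, anywhere in the class, by $C_1\mathcal N\exp(-C_2nu^2)$. Here $C_1$ and $C_2$ are absolute constants. Take a union bound over rules and sets of centres, and recall that the constants $c$ sum to at most $\sqrt{n/p}$. The expected largest deviation is $O(\omega)$. The omitted centres and the rounding contribute $O(\sqrt{p/n})$. The two risks therefore differ by $O(\omega)$, uniformly in $P$. □

## References

Bogdanov, A., & Qiao, Y. (2012). On the security of Goldreich's one-way function. *Computational Complexity*, *21*, 83–127.

Boley, D. (1998). Principal direction divisive partitioning. *Data Mining and Knowledge Discovery*, *2*, 325–344.

Brillinger, D. R. (1983). A generalized linear model with "Gaussian" regressor variables. In *Festschrift for Erich L. Lehmann* (pp. 97–114). Wadsworth.

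Cook, R. D., & Nachtsheim, C. J. (1994). Reweighting to achieve elliptically contoured covariates in regression. *Journal of the American Statistical Association*, *89*, 592–599.

Damian, A., Pillaud-Vivien, L., Lee, J. D., & Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Daniely, A., Srebro, N., & Vardi, G. (2023). Most neural networks are almost learnable. arXiv:2305.16508.

Diaconis, P., & Freedman, D. (1984). Asymptotics of graphical projection pursuit. *The Annals of Statistics*, *12*, 793–815.

Diakonikolas, I., Kane, D. M., & Ma, M. (2026). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

Frieze, A., & Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*, *19*, 175–220.

Hall, P., & Li, K. C. (1993). On almost linearity of low dimensional projections from high dimensional data. *The Annals of Statistics*, *21*, 867–889.

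Kalai, A. T., & Sastry, R. (2009). The Isotron algorithm: High-dimensional isotonic regression. In *Proceedings of the 22nd Conference on Learning Theory*.

Kuentz, V., & Saracco, J. (2010). Cluster-based Sliced Inverse Regression. *Journal of the Korean Statistical Society*, *39*, 251–267.

Latourelle-Vigeant, H., & Misiakiewicz, T. (2026). Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.

Leeb, H. (2013). On the conditional distributions of low-dimensional projections from high-dimensional data. *The Annals of Statistics*, *41*, 464–483.

Li, K. C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, *86*, 316–342.

Li, L., Cook, R. D., & Nachtsheim, C. J. (2004). Cluster-based estimation for sufficient dimension reduction. *Computational Statistics & Data Analysis*, *47*, 175–193.

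Luo, W., & Guo, Y. (2023). Adjusting inverse regression for predictors with clustered distribution. arXiv:2308.15038.

Ma, Y., & Zhu, L. (2012). A semiparametric approach to dimension reduction. *Journal of the American Statistical Association*, *107*, 168–179.

Steinberger, L., & Leeb, H. (2018). On conditional moments of high-dimensional random vectors given lower-dimensional projections. *Bernoulli*, *24*, 565–591.

Vapnik, V. N. (1998). *Statistical learning theory*. Wiley.

Xia, Y., Tong, H., Li, W. K., & Zhu, L. X. (2002). An adaptive estimation of dimension reduction space. *Journal of the Royal Statistical Society, Series B*, *64*, 363–410.
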